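# The Naive Bayes Architecture Is Asymptotically Minimax under Pairwise Dependence Bounds and Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence-weighted naive Bayes summarises each class by its marginals and a matrix of pairwise dependences, and then adds one term per feature. We ask whether any other classifier could guarantee more from this information. Consider two classes and arbitrary discrete or continuous features whose marginal likelihood ratios lie in $[1/L,L]$. Bound the within-class dependence of each pair by a convex measure that obeys data processing, such as mutual information or maximal correlation. We prove that the best worst-case risk $R^*$ of all classifiers and the best worst-case risk $R^{\rm add}$ of clipped additive scores satisfy

$$\frac1{R^*}\le\frac1{R^{\rm add}}+\frac{L^2}{\pi_0\pi_1},$$

where $\pi_0,\pi_1$ are the priors. This holds for the error probability of randomised rules and for the Brier score, in every dimension. For fixed $L$ and priors, the naive architecture is therefore asymptotically minimax as $R^*\to0$. For binary features the rule is weighted naive Bayes with non-negative exponents. The order $L^2$ is sharp, and the conclusion fails for information about triples. For weak, symmetrically shifted Gaussian features at low risk, we also obtain asymptotically minimax exponents from a semidefinite program. The corresponding effective number of independent features is a weighted Lovász number.

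**Keywords:** naive Bayes, attribute weighting, pairwise dependence, minimax classification, effective dimension, Lovász number

## Introduction

Naive Bayes (NB) adds the marginal log-likelihood ratios of the features. Dependent features cause this sum to count some evidence several times. Two remedies are common: add interaction terms to the model, or keep the sum and change its terms.

Touza, Njomen Njamen and Guidedi (2026) take the second route. Their classifier, ABD-NB, estimates a within-class dependence matrix $D$ and gives feature $i$ an exponent proportional to $1/(1+\gamma\sum_{j\ne i}D_{ij}^2)$. It then rescales the exponents to sum to an effective number of independent features. They prove that this recovers the Bayes rule under exact duplication, and that the tuned classifier is asymptotically no worse than NB.

These guarantees leave three questions open. How much is lost by keeping the naive architecture? Which exponents make the best use of $D$? What is the correct effective number of features?

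### Our proposal

Marginals and a dependence matrix do not determine the joint law. We therefore evaluate a classifier by its worst risk over all laws consistent with them, and we compare additive rules with *all* measurable rules.

The main tool is an explicit exchange of probability mass. If no additive score separates the classes, duality gives a piece of each class such that the two pieces have equal marginals. A nonlinear rule might still distinguish the pieces by their dependence. We replace both by one product law and move their dependence elsewhere, while respecting every pairwise constraint. No rule can distinguish the pieces afterwards.

### Contributions

- **Optimality of the architecture.** Theorem 1 proves the inequality in the abstract. The additive terms can be taken to be non-decreasing functions of the marginal log-likelihood ratios. No assumption is made on the dimension, the pattern of dependence or the rarity of feature values.
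- **General pairwise information.** On finite alphabets, the same inequality holds for any closed convex information about each class's pair tables that is consistent with some independent feature noise. Here $L$ is the inverse noise level. For any number of classes, one-versus-one additive rules then lose asymptotically at most a factor of two at low risk (Theorem 2).
- **Weights and effective dimension.** For Gaussian marginals with means $\pm\mu_i$, unit variances and equal priors, the minimax error is asymptotic to $1/(2(1+\vartheta))$ as $\max_i\mu_i\to0$ and $\vartheta\to\infty$. Here $\vartheta$ is a weighted Lovász number of $D$, and exponents in $[0,1]$ attain this error (Theorem 3).
- **Limits.** Neither the order $L^2$ nor the restriction to pairs can be relaxed (Propositions 1 and 2). The harmonic exponents can have constant error where the minimax error tends to zero (Proposition 3).

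### Organisation

We review related work, define the problem and prove three lemmas. The theorems and counterexamples follow, and we close with their scope.

## Related Work

### Weighted and structure-extending naive Bayes

Domingos and Pazzani (1997) showed that NB can classify optimally despite dependence. Zaidi et al. (2013) fit exponents discriminatively. TAN (Friedman et al. 1997) and AODE (Webb et al. 2005) use class-conditional pair tables to introduce interactions. For a known joint law, interactions can be indispensable, as Balasubramanian et al. (2026) show for Ising models. Our question is what can be guaranteed when only pairwise information is available.

### Minimax classification from partial information

When dependence is unrestricted, a single best source is minimax for two classes and two actions (de Oliveira et al. 2021). Their argument uses Blackwell's comparison of experiments, as our Lemma 2 does. Our setting allows the bounds to range from no restriction to pairwise independence, separately for each pair and class.

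Lanckriet et al. (2002) and Kim et al. (2005) optimise linear discriminants given first and second moments. The upper bound in Theorem 3 is a Chebyshev calculation of their kind. Their least favourable laws need not have prescribed marginals or satisfy prescribed nonlinear dependence bounds, so they do not give our lower bounds.

The closest work concerns discrete features. Eban et al. (2014) minimise a worst-case hinge loss given pair tables, which gives a factor-two guarantee and is tractable on trees. Razaviyayn et al. (2015) use tables of $(X_i,X_j)$ and $(X_i,Y)$ and obtain a regression rule within a factor of two, under a separability condition. Clipped linear rules also arise by duality in Balsubramani and Freund (2015) and Farnia and Tse (2016), where the constraints involving the label are first order. We use duality in the same way. To our knowledge, the asymptotic optimality of additive rules under general within-class pairwise constraints is new.

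### The effective number of features

ABD-NB takes its effective dimension from multiple testing (Li and Ji 2005). The quantity that arises here instead extends the graph parameter of Lovász (1979).

## Background and Problem Formulation

### Setting and notation

Let $X=(X_1,\dots,X_d)$, $d\ge2$, take values in a product of Polish spaces. Let $Y\in\{0,1\}$ have known priors $\pi_0,\pi_1>0$. For a law $P$ of $X$, write $P_{ij}$ for its pair marginals. For a vector $m=(m_i)$ of marginals, write $m^\otimes$ for their product.

The law of $X$ in class $c$ is known only to belong to a set $\mathcal P_c$. A *rule* is a measurable function $q$ with values in $[0,1]$. For $\kappa\in\{1,2\}$, its worst-case risk is

$$R_\kappa(q)=\pi_0\sup_{P\in\mathcal P_0}\mathbb E_P\,q^\kappa+\pi_1\sup_{P\in\mathcal P_1}\mathbb E_P(1-q)^\kappa .$$

Thus $R_1$ is the error probability when class 1 is predicted with probability $q(X)$, and $R_2$ is the Brier score. Put $R_\kappa^*=\inf_qR_\kappa(q)$.

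A function is *additive* if $f(x)=\sum_if_i(x_i)$. Let $\operatorname{clip}$ denote projection onto $[0,1]$, and let $R_\kappa^{\rm add}$ be the infimum of $R_\kappa(\operatorname{clip}f)$ over bounded additive $f$. As a classifier, $\operatorname{clip}f$ compares $f(x)$ with a threshold drawn uniformly from $(0,1)$. Using the fixed threshold $1/2$ at most doubles the error.

### Two models of pairwise information

**Model A (dependence bounds).** The marginals $p_{ic}$ are known and mutually absolutely continuous across classes, and $\ell_i=dp_{i1}/dp_{i0}$ takes values in $[1/L,L]$. The set $\mathcal P_c$ consists of all laws with $P_{ij}\in\mathcal C_{ijc}$ for all $i<j$. Each $\mathcal C_{ijc}$ is a non-empty, convex, weakly closed set of couplings of $p_{ic}$ and $p_{jc}$. It is stable under applying a marginal-preserving Markov kernel independently to each coordinate.

Upper bounds on mutual information, mean square contingency or maximal correlation define such sets. For binary features, so do bounds on absolute Pearson, Spearman or Kendall correlation. Stability implies that $\mathcal P_c$ contains the product law $Q_c=\bigotimes_ip_{ic}$.

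**Model B (general pairwise information).** The alphabets are finite. Each $\mathcal P_c$ is closed and convex, and membership depends only on pair marginals. It contains a mixture $Q_c$ of product laws, all of whose factors give every value probability at least $1/L$.

Model B covers exact knowledge of all class-conditional pair tables, provided that the features carry some independent noise. If each feature is independently replaced, with probability $\delta$, by a uniform draw from its at most $k$ values, one can take $L=k/\delta$. The model also covers known positive marginals with Spearman or HSIC bounds, where $1/L$ is the smallest cell probability.

In both models $Q_0$ and $Q_1$ are mutually absolutely continuous, so $R^*_\kappa>0$.

### Standard tools

**(M)** Let $F(a,b)$ be concave and upper semicontinuous in $a$ on a compact convex set, and convex in $b$ on a convex set. Then $\inf_b\max_aF=\max_a\inf_bF$ (Fan 1953).

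**(S)** Suppose that $h'(\xi')$ is dominated by $h(\xi)$ in convex order, where $\xi,\xi'$ take values in Polish spaces. Then they can be coupled so that $\mathbb E[h(\xi)\mid\xi']=h'(\xi')$ (Blackwell 1953; Strassen 1965).

**(C)** Suppose that $\mathbb Eh=\mathbb Eh'$ and that, for some constant $\lambda$, we have $h\ge h'$ on $\{h'>\lambda\}$ and $h\le h'$ on $\{h'<\lambda\}$. Then $h'$ is dominated by $h$ in convex order. This is the cut criterion (Karlin and Novikoff 1963). It follows by integrating $\Psi(h)-\Psi(h')\ge\Psi'(h')(h-h')\ge\Psi'(\lambda)(h-h')$ for convex $\Psi$.

**(G)** The maximal correlation of a Gaussian pair equals its absolute Pearson correlation (Gebelein 1941).

## The Exchange Framework

### Stage 1: exchanging a dependent piece for a product law

**Lemma 1. Exchange.** *Let $P$ be a law, and let $u\ge0$ satisfy $\mathbb E_Pu=1$ and $a=\mathbb E_Pu^2<\infty$. Let $m$ be the vector of marginals of $uP$. Let $Q=\mathbb E\,z^\otimes$ be a mixture of product laws with $m_i\le Lz_i$ almost surely for all $i$. Then there is a law*

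$$P'\ge \frac{m^\otimes}{a+L^2}$$

*with the same pair marginals as $(aP+L^2Q)/(a+L^2)$.*

*Proof.* Draw $X\sim P$ independently of $z$, and put

$$r_i=Lz_i-m_i,\qquad y_i=a\,\delta_{X_i}+u(X)\,r_i .$$

The measures $y_i$ are non-negative and have the same total mass $s=a+(L-1)u(X)>0$. Hence $N=\mathbb E\big[s^2\bigotimes_i(y_i/s)\big]$ is a non-negative measure with pair marginals $\mathbb E[y_i\otimes y_j]$.

Since $\mathbb E[u(X)\delta_{X_i}]=m_i$,

$$\begin{aligned}\mathbb E[y_i\otimes y_j\mid z]&=a^2P_{ij}+a\,(m_i\otimes r_j+r_i\otimes m_j+r_i\otimes r_j)\\&=a^2P_{ij}+a\,(L^2z_i\otimes z_j-m_i\otimes m_j).\end{aligned}$$

The measure $P'=(N/a+m^\otimes)/(a+L^2)$ therefore has the required pair marginals. In particular, it has total mass one. ∎

### Stage 2: controlling the common marginals

Lemma 1 needs bounded densities. In Model A we can arrange this in both classes at once.

**Lemma 2. Simultaneous truncation.** *Let $p_0,p_1$ be laws on a Polish space with $p_0\le Lp_1$ and $p_1\le Lp_0$, and let $m\ll p_0$ be a law. There are a law $m''$ and kernels $T_0,T_1$ such that, for $c=0,1$,*

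$$m''\le Lp_c,\qquad p_cT_c=p_c,\qquad mT_c=m''.$$

*Proof.* Identify measures with their densities relative to $p_0+p_1$. We have

$$\int(m-Lp_1)_+\le\int(m-p_0)_+=\int(p_0-m)_+ .$$

So some $\gamma\in[0,1]$ makes

$$m'=\min(m,Lp_1)+\gamma\,(p_0-m)_+$$

a probability density. Where $m'<m$, we have $m'=Lp_1\ge p_0$. Where $m'>m$, we have $m'\le p_0\le Lp_1$. In particular $m'\le Lp_1$ everywhere.

Apply (C) under $p_0$ with $\lambda=1$, and under $p_1$ with $\lambda=L$. For both $c$, it shows that $m'/p_c$ is dominated by $m/p_c$ in convex order under $p_c$. The coupling in (S), read as a kernel from $\xi$ to $\xi'$, preserves $p_c$ and sends $m$ to $m'$.

Repeat the construction from $m'$ with the classes interchanged. The result satisfies $m''\le Lp_0$ and $m''\le\max(m',p_1)\le Lp_1$. Composing the kernels completes the proof. ∎

### Stage 3: reducing to naive Bayes evidence

Define the convex, non-decreasing function

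$$\Lambda(s)=\max_{0\le v\le1}\{\kappa vs-(\kappa-1)v^2\}.$$

It satisfies $\Lambda(s)\ge(\operatorname{clip}s)^\kappa$. Therefore

$$H(f):=\pi_0\sup_{P\in\mathcal P_0}\mathbb E_P\Lambda(f)+\pi_1\sup_{P\in\mathcal P_1}\mathbb E_P\Lambda(1-f)\ \ge\ R_\kappa(\operatorname{clip}f).\tag{1}$$

**Lemma 3. Monotone evidence.** *In Model A, for every bounded additive $f$ there are bounded non-decreasing functions $\psi_i$ such that $\tilde f=\sum_i\psi_i(\log\ell_i)$ satisfies $H(\tilde f)\le H(f)$.*

*Proof.* Fix $i$. Let $F$ be the distribution function of $\ell_i$ under $p_{i0}$, and let $G$ be the quantile function of $f_i$ under $p_{i0}$. For an observation $\xi$ and an independent uniform variable $V$, define the randomised rank

$$U=(1-V)F(\ell_i(\xi)-)+VF(\ell_i(\xi)).$$

Under $p_{i0}$ the rank is uniform, so $G(U)$ and $f_i(\xi)$ have the same law.

The event $\{G(U)\le s\}=\{U\le p_{i0}(f_i\le s)\}$ is a Neyman–Pearson acceptance region with the same $p_{i0}$-probability as $\{f_i\le s\}$. Its $p_{i1}$-probability is thus no larger. So under $p_{i1}$, the variable $G(U)$ stochastically dominates $f_i(\xi)$.

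In class $c$ we can consequently couple $(\xi,V)$ with some $\xi'\sim p_{ic}$ so that $G(U)=f_i(\xi')$ if $c=0$, and $G(U)\ge f_i(\xi')$ if $c=1$. Let $T_{ic}$ be the kernel from $\xi$ to $\xi'$. It preserves $p_{ic}$. The function $\tilde f_i=\mathbb E[G(U)\mid\xi]$ is bounded and non-decreasing in $\ell_i$. Almost everywhere, $\tilde f_i=T_{i0}f_i$ and $\tilde f_i\ge T_{i1}f_i$.

Put $T_c=\bigotimes_iT_{ic}$ and $\tilde f=\sum_i\tilde f_i$. For $P_c\in\mathcal P_c$, Jensen's inequality gives

$$\mathbb E_{P_0}\Lambda(\tilde f)\le\mathbb E_{P_0T_0}\Lambda(f),\qquad \mathbb E_{P_1}\Lambda(1-\tilde f)\le\mathbb E_{P_1T_1}\Lambda(1-f).$$

Since $P_cT_c\in\mathcal P_c$, the claim follows. ∎

## Theoretical Analysis

### Optimality of the architecture

**Theorem 1. Additive rules are asymptotically minimax.** *In Model A or Model B, and for $\kappa\in\{1,2\}$,*

$$\frac1{R^{\rm add}_\kappa}\ \le\ \frac1{R_\kappa^*}\ \le\ \frac1{R_\kappa^{\rm add}}+\frac{L^2}{\pi_0\pi_1}.\tag{2}$$

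*In Model A this remains true when additive scores are restricted to $\sum_i\psi_i(\log\ell_i)$ with non-decreasing $\psi_i$. If the features are also binary, these are the weighted NB scores $b+\sum_iw_i\log\ell_i$ with $w_i\ge0$.*

*Proof.* The first inequality is immediate. Let $H$ be the infimum of $H(f)$ over additive $f$ with bounded continuous terms. By (1), $H\ge R_\kappa^*>0$. By (1) and Lemma 3, it suffices to prove

$$1/R_\kappa^*\le1/H+L^2/(\pi_0\pi_1).$$

*Step 1: duality.* Consider all tuples $(P_0,P_1,\nu_0,\nu_1)$ with $P_c\in\mathcal P_c$ and $0\le\nu_c\le P_c$. Write $\nu_c=v_cP_c$. These tuples form a convex, weakly compact set. In Model A compactness follows from Prokhorov's theorem, because the marginals are fixed.

By the definition of $\Lambda$, the quantity $H(f)$ is the maximum over this set of

$$\kappa\big[\pi_0\nu_0(f)+\pi_1\nu_1(1-f)\big]-(\kappa-1)\sum_c\pi_c\mathbb E_{P_c}v_c^2 .\tag{3}$$

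We have $\mathbb E_{P_c}v_c^2=\sup_g\{2\nu_c(g)-P_c(g^2)\}$, with the supremum over bounded continuous $g$. This term is therefore convex and lower semicontinuous in $(P_c,\nu_c)$, and (M) applies.

The infimum of (3) over $f$ is $-\infty$ unless $\pi_0\nu_0$ and $\pi_1\nu_1$ have the same one-dimensional marginals. So there is a tuple for which they do, and for which their common mass $\rho$ satisfies

$$H=\kappa\rho-(\kappa-1)\sum_c\pi_c\mathbb E_{P_c}v_c^2 .$$

In particular $\rho>0$. Put $u_c=\pi_cv_c/\rho$ and $a_c=\mathbb E_{P_c}u_c^2$. The laws $u_0P_0$ and $u_1P_1$ have a common vector of marginals $m$.

If $\kappa=1$, then $H=\rho$ and $u_c\le\pi_c/\rho$. If $\kappa=2$, then $H=2\rho-\rho^2\sum_ca_c/\pi_c$. Hence

$$\max_c\frac{a_c}{\pi_c}\le\frac1H\quad(\kappa=1),\qquad\qquad\sum_c\frac{a_c}{\pi_c}\le\frac1H\quad(\kappa=2).\tag{4}$$

*Step 2: bounded densities.* In Model B, every factor $z_i$ of $Q_c$ satisfies $m_i\le Lz_i$.

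In Model A, apply Lemma 2 to each $m_i$. Then apply the product of the resulting kernels for class $c$ to both $P_c$ and $u_cP_c$. The new $P_c$ remains in $\mathcal P_c$. The new density $u_c$ is a conditional expectation of the old one, so $a_c$ does not increase and (4) persists. The two pieces still have common marginals, and now $m_i\le Lp_{ic}$.

*Step 3: exchange.* Apply Lemma 1 in each class with $Q=Q_c$. The set $\mathcal P_c$ is convex and determined by pair marginals, so we obtain $P_c'\in\mathcal P_c$ with

$$\pi_cP_c'\ge b_c\,m^\otimes,\qquad b_c=\frac{\pi_c}{a_c+L^2}.$$

Every rule therefore has risk at least $\min_{0\le s\le1}\{b_0s^\kappa+b_1(1-s)^\kappa\}$. The reciprocal of this minimum is $\max_c1/b_c$ for $\kappa=1$, and $\sum_c1/b_c$ for $\kappa=2$. Now use (4) and $\sum_c1/\pi_c=1/(\pi_0\pi_1)$.

Finally, for a binary feature, every non-decreasing function of $\log\ell_i$ is affine in $\log\ell_i$ with non-negative slope. ∎

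**Remark 1.** Put $\theta=L^2R_\kappa^*/(\pi_0\pi_1)$. If $\theta<1$, then (2) gives $R_\kappa^{\rm add}\le R_\kappa^*/(1-\theta)$. For example, take equal priors and $L=2$. If any classifier whatsoever guarantees 1% error, an additive rule guarantees less than 1.2%.

### Several classes

Model B and $R_1^*$ extend directly to $K$ classes, with rules $(q_c)$ taking values in the simplex. A *one-versus-one rule* uses additive functions $f_{cc'}=-f_{c'c}$. It predicts $c$ if $f_{cc'}(x)>0$ for all $c'\ne c$, and predicts an arbitrary class if there is no such $c$. Let $R^{\rm ovo}$ be the best worst-case error of these deterministic rules.

**Theorem 2. A factor of two for any number of classes.** *In Model B with $K$ classes and smallest prior $\pi_{\min}$,*

$$\frac1{R_1^*}\le\frac2{R^{\rm ovo}}+\frac{L^2}{\pi_{\min}}.$$

*Proof.* Take a minimax rule and put $r_c=\max_{P\in\mathcal P_c}\mathbb E_P(1-q_c)$, so that $\sum_c\pi_cr_c=R_1^*$. We may assume $L^2R_1^*<\pi_{\min}$. Fix $\delta>0$ such that $\gamma=L^2(R_1^*+\delta)/\pi_{\min}<1$.

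Call a function *pairwise* if it has the form $\sum_{i<j}g_{ij}(x_i,x_j)$. By linear programming duality, the largest expectation of $1-q_c$ among laws with the pair marginals of $P$ equals the least $\mathbb E_Pg$ over pairwise $g\ge1-q_c$. By (M), there is thus one pairwise $g_c\ge1-q_c\ge0$ with $\mathbb E_Pg_c\le r_c+\delta$ for all $P\in\mathcal P_c$. Note that $g_c+g_{c'}\ge1$ for $c\ne c'$.

Let $M$ be any law, with marginals $m$. Applying Lemma 1 with $P=M$ and $u=1$, and integrating $g_c$, gives

$$\mathbb E_{m^\otimes}g_c\le\mathbb E_Mg_c+L^2(r_c+\delta).\tag{5}$$

Put $A_c=\{g_c<(1-\gamma)/2\}$. Suppose that a law on $A_c$ and a law on $A_{c'}$, $c\ne c'$, had the same marginals $m$. Then (5) would give

$$1\le\mathbb E_{m^\otimes}(g_c+g_{c'})<1-\gamma+L^2\sum_k(r_k+\delta)\le1,$$

which is impossible.

Hence the indicator encodings of $A_c$ and $A_{c'}$ have disjoint convex hulls. A strictly separating affine function of the encoding is an additive $f_{cc'}$. The resulting rule predicts $c$ throughout $A_c$. By Markov's inequality its worst-case error is at most $2(R_1^*+\delta)/(1-\gamma)$. Let $\delta\to0$. ∎

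### Gaussian weights and the effective dimension

Gaussian likelihood ratios are unbounded, so Theorem 1 does not apply to them. We treat this case directly.

Let the priors be equal and let $p_{ic}=\mathcal N((2c-1)\mu_i,1)$, with $\mu_i>0$. Then $\log\ell_i=2\mu_ix_i$. Let $\mathcal P_c$ consist of all laws with these marginals in which the dependence of each pair is at most $D_{ij}\in[0,1]$. Dependence may mean either maximal correlation or absolute Pearson correlation. The joint law need not be Gaussian.

Let $\mathcal E$ be the set of correlation matrices with $|\Gamma_{ij}|\le D_{ij}$ for $i\ne j$. Put $V(\beta)=\max_{\Gamma\in\mathcal E}\beta^\top\Gamma\beta$ and define

$$\vartheta=\max_\beta\{2\beta^\top\mu-V(\beta)\}=\min\Big\{\theta:\begin{pmatrix}\theta&\mu^\top\\ \mu&\Gamma\end{pmatrix}\succeq0\text{ for some }\Gamma\in\mathcal E\Big\}.\tag{6}$$

The maximum is attained because $V(\beta)\ge\|\beta\|^2$. The equality follows from (M), since the block matrix is positive semidefinite exactly when $2\beta^\top\mu-\beta^\top\Gamma\beta\le\theta$ for all $\beta$. Thus (6) is a semidefinite program and its dual.

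**Theorem 3. Minimax exponents.** *Let $\beta$ attain the maximum in (6). Put*

$$w_i=\beta_i/\mu_i,\qquad S=\sum_iw_i\log\ell_i,\qquad q_\kappa=\operatorname{clip}\Big(\frac12+\frac{S}{2^\kappa(1+\vartheta)}\Big).$$

*(i) We have $w_i\in[0,1]$ and $\sum_iw_i\mu_i^2=\vartheta$. For $\kappa\in\{1,2\}$,*

$$R_\kappa(q_\kappa)\le\frac1{2^\kappa(1+\vartheta)}.$$

*(ii) If $\bar\mu=\max_i\mu_i\le1/2$ and $\vartheta\ge3$, then*

$$R_\kappa^*\ge\frac{1-2\bar\mu^2-20\sqrt{(\log\vartheta)/\vartheta}}{2^\kappa(1+\vartheta)}.$$

*Proof of (i).* The set $\mathcal E$ is invariant under sign changes of the features. So $V(\beta)-\|\beta\|^2$ is even in each coordinate. It is also a maximum of functions affine in that coordinate, and hence non-decreasing in each $|\beta_i|$. If $\beta_i\notin[0,\mu_i]$, projecting it onto this interval would strictly increase the objective in (6). Thus $w_i\in[0,1]$.

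Optimality under rescaling of $\beta$ gives $\beta^\top\mu=V(\beta)=\vartheta$. So $S/2=\beta^\top X$ has mean $\pm\vartheta$ and variance at most $\vartheta$. Put $J=\beta^\top X/(1+\vartheta)$. In class 0,

$$\mathbb E(1+J)^2\le\frac{1+\vartheta}{(1+\vartheta)^2}=\frac1{1+\vartheta}.$$

Also $q_1\le(\tfrac12+J)_+\le(1+J)^2/2$ and $q_2^2\le(1+J)^2/4$. Class 1 is symmetric.

*Proof of (ii).* Put $\tau=\sqrt{\log\vartheta}\ge1$. We may assume $20\tau<\sqrt\vartheta$, since otherwise the bound is trivial. With $N$ standard normal, set

$$\varepsilon=\frac{9\tau}{\sqrt\vartheta},\qquad\zeta=1-\bar\mu^2,\qquad\omega=\mathbb P(|N|<\tau),\qquad A=\frac{\sqrt\vartheta}{\zeta(1-\varepsilon)\omega}.$$

Then $\varepsilon<1/2$, $\zeta\ge3/4$ and $\omega\ge1-\vartheta^{-1/2}$. We construct a law in $\mathcal P_0$ that contains a large multiple of a symmetric product law.

*Step 1: the common marginals.* Let $m_i$ be the law with density proportional to $p_{i0}p_{i1}/(p_{i0}+p_{i1})$. It is symmetric about zero, and

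$$\frac{dm_i}{dp_{i0}}(x)=\frac{1+\tanh(\mu_ix)}{k_i},\qquad k_i=1+\mathbb E\tanh(\mu_iN-\mu_i^2)\ge\zeta .$$

Write this density as $1+h_i(x+\mu_i)$. Then $\mathbb Eh_i(N)=0$, $|h_i|\le2$ and $0<h_i'\le\mu_i/\zeta$. In particular $m_i\le3p_{i0}$.

*Step 2: a feasible law.* By (6), there are jointly Gaussian standard variables $W_0,W_1,\dots,W_d$ such that $(W_1,\dots,W_d)$ has covariance $\Gamma\in\mathcal E$ and $\mathbb EW_0W_i=\rho_i:=\mu_i/\sqrt\vartheta$. Let $U$ be $A$ times the projection of $W_0$ onto $[-2\tau,2\tau]$. Put

$$v_i(s)=(1-\varepsilon)\,\mathbb E[U\mid W_i=s].$$

The function $v_i$ is odd and non-decreasing. For $|s|\le\tau/\rho_i$,

$$v_i'(s)=(1-\varepsilon)A\rho_i\,\mathbb P\Big(\big|\rho_is+\sqrt{1-\rho_i^2}\,N\big|<2\tau\Big)\ge\mu_i/\zeta .$$

So $v_i-h_i$ is non-decreasing on this interval. Outside it, $|v_i|\ge\tau\sqrt\vartheta/\zeta\ge2\ge|h_i|$. Hence $v_i-h_i$ changes sign once, from negative to positive. Since $h_i$ is increasing, (C) shows that $h_i(N)$ is dominated by $v_i(N)$ in convex order.

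By (S), we can draw $X_i\sim p_{i0}$ from a kernel applied to $W_i$ in such a way that $\mathbb E[v_i(W_i)\mid X_i]=h_i(X_i+\mu_i)$. Make these draws independently given $(W_0,\dots,W_d)$, and call the law of $X$ so obtained $P$. By (G) and data processing, the maximal correlation of $X_i$ and $X_j$ is at most $|\Gamma_{ij}|\le D_{ij}$.

*Step 3: extracting the product law.* Put

$$u=1+U,\qquad Z_i=(1-\varepsilon)\delta_{X_i}+\varepsilon p_{i0},\qquad\eta=\frac1{1+A^2}.$$

Step 2 gives $\mathbb E[uZ_i]=m_i$, and $\mathbb Eu^2\le1/\eta$. Since $A\ge\sqrt\vartheta$,

$$3\eta u\le\frac{3(1+2\tau A)}{1+A^2}\le\varepsilon .$$

Therefore $y_i=Z_i-\eta u\,m_i$ is a non-negative measure, of mass $1-\eta u>0$. Define

$$P'=(2\eta-\eta^2\mathbb Eu^2)\,m^\otimes+\mathbb E\Big[(1-\eta u)^2\bigotimes_i\frac{y_i}{1-\eta u}\Big].$$

Then $P'\ge\eta\,m^\otimes$. Expanding $\mathbb E[y_i\otimes y_j]$ shows that

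$$P'_{ij}=\mathbb E[Z_i\otimes Z_j]=(1-\varepsilon)^2P_{ij}+\big(1-(1-\varepsilon)^2\big)\,p_{i0}\otimes p_{j0}.$$

Thus $P'$ is a probability law, and it belongs to $\mathcal P_0$ under either meaning of dependence.

Its image under $x\mapsto-x$ belongs to $\mathcal P_1$ and also dominates $\eta\,m^\otimes$. Hence $R_\kappa^*\ge\eta/2^\kappa$. Finally,

$$(1+\vartheta)\eta\ge\frac{\vartheta}{A^2}=\zeta^2(1-\varepsilon)^2\omega^2\ge1-2\bar\mu^2-\frac{20\tau}{\sqrt\vartheta}.\qquad∎$$

**Corollary 1. The effective dimension is the Lovász number.** *In the setting of Theorem 3, let all $\mu_i$ equal $\mu$, and let $D$ be the adjacency matrix of a graph $G$. Then $\sum_iw_i=\vartheta(G)$, the Lovász number of $G$. As $\mu\to0$ and $\mu^2\vartheta(G)\to\infty$,*

$$R_1^*\sim\frac1{2\mu^2\vartheta(G)}.$$

*Proof.* By definition, $\vartheta(G)$ is the least $\theta$ for which there are unit vectors $e,e_1,\dots,e_d$ with $(e^\top e_i)^2\ge1/\theta$ and with $e_i\perp e_j$ for distinct non-adjacent vertices. Changing signs and tilting each $e_i$ into its own new coordinate makes $e^\top e_i=\theta^{-1/2}$. The Gram matrices of $(\mu\sqrt\theta\,e,e_1,\dots,e_d)$ are then exactly the feasible matrices in (6). So $\vartheta=\mu^2\vartheta(G)$, and Theorem 3 applies. ∎

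These features are therefore worth, asymptotically, as much as $\vartheta(G)$ pairwise independent ones. If $G$ is a disjoint union of cliques, then $V(\beta)=\sum_B(\sum_{i\in B}|\beta_i|)^2$, with the outer sum over cliques. The optimal weights then sum to one in each clique, which recovers the $1/r$ rule of Touza et al. (2026) for $r$ duplicates.

### Limits of the guarantees

Both counterexamples below use one observation. Suppose that two equally long lists of points, one from each class, contain every value of every feature equally often. An additive score then has the same total on both lists, so every threshold misclassifies at least one point. Priors are equal throughout.

**Proposition 1. The order $L^2$ is sharp.** *For $0<t<1/2$ there is an instance of Model A with four binary features and $L=(1-t)/t$ such that*

$$R_1^*\le3t^2,\qquad R_1^{\rm add}\ge t(1-t)/2 .$$

*In particular, $1/R_1^*-1/R_1^{\rm add}\ge(1/3-o(1))L^2$ as $t\to0$.*

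*Proof.* Let $\mathbb P(X_i\ne Y\mid Y)=t$. Leave the pairs $\{1,2\},\{3,4\}$ unconstrained in class 0, and the pairs $\{1,3\},\{2,4\}$ unconstrained in class 1. Require all other pairs to be independent.

The rule $(x_1\vee x_2)\wedge(x_3\vee x_4)$ has error at most $4t^2$ in class 0 and $2t^2$ in class 1.

Now let the unconstrained pairs be exact duplicates, independent of each other. The points $1100,0011$ in class 0 and $1010,0101$ in class 1 each have joint probability $t(1-t)/2$. Every thresholded additive score misclassifies one of them. ∎

**Proposition 2. Failure for triples.** *For every $r\ge2$ there are sets $\mathcal P_0,\mathcal P_1$ of laws of $2r+1$ binary features with $R_1^*\le8/r$ and $R_1^{\rm add}\ge1/24$. They have fixed marginals with $L=2$, contain the product laws, and are defined by linear constraints on triple marginals.*

*Proof.* Take two blocks of $r$ votes in $\{\pm1\}$, each vote equal to $2Y-1$ with probability $2/3$ in each class. Add a selector $X_0$ that is uniform on $\{1,2\}$ in each class. Require that, given $Y$ and $X_0=k$, the votes in block $k$ be pairwise independent with accuracy $2/3$. By Chebyshev's inequality, the majority of the selected block has error at most $8/r$.

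Consider the feasible law in which the selected votes are independent and the other block repeats one further independent vote. Draw $a^1,a^2,a^3\in\{\pm1\}^r$ by placing, independently in each coordinate, a single $-1$ in a uniformly chosen one of the three vectors.

In class 1, form the points $(a^1,-\mathbf 1)$, $(a^2,-\mathbf 1)$, $(a^3,\mathbf 1)$ with $X_0=1$. Add the three points obtained by swapping the blocks and setting $X_0=2$. In class 0, use the same six points with all votes negated.

In each list, every feature takes each of its values three times. So every thresholded additive score errs on one of the twelve points. The twelve labelled laws sum to at most 24 times the joint law of $(X,Y)$. The error is therefore at least $1/24$. ∎

**Proposition 3. Harmonic weights are not minimax.** *For every even $n\ge4$ there is a Gaussian problem with $2n$ features, with $D$ its within-class correlation matrix, for which the following hold. The harmonic weights give error above $0.02$ for every $\gamma\ge0$ and every rescaling. The rule $q_1$ of Theorem 3 has error at most $n^{-1/2}$ under every law consistent with the marginals and $D$.*

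*Proof.* Let $\mu_i=n^{-1/4}$. Let the first $n$ features be equicorrelated with correlation $(n-1)^{-1/2}$. Let the others form $n/2$ duplicate pairs, independent of each other and of the first block.

Every row has $\sum_{j\ne i}D_{ij}^2=1$, so the harmonic weights are equal and the classifier depends only on $\sum_iX_i$. This sum is Gaussian, with mean $\pm2n^{3/4}$ and variance at least $n^{3/2}$. The error is at least $\mathbb P(N>2)>0.02$.

In (6), take $\beta_i=\mu_i$ on one feature from each duplicate pair and zero elsewhere. This gives $\vartheta\ge\sqrt n/2$, and Theorem 3(i) applies. ∎

## Discussion

### What the results support

Theorem 1 supports the design principle behind ABD-NB. When likelihood ratios are bounded and a small risk can be guaranteed from pairwise dependence bounds, almost the same guarantee is available by recalibrating each feature's evidence and adding the results.

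Model B extends the comparison to the information used by TAN and AODE. Their population versions are functions of the pair tables, so they are among the rules in the definition of $R_1^*$. With noisy features and low risk, their interaction terms cannot appreciably improve the worst-case guarantee of the best additive rule.

The particular weights of ABD-NB do not share this optimality. Row sums of $D$ omit information that the program (6) uses.

### Limitations

The comparisons are worst-case statements at the population level. On an individual law, a nonlinear rule may do much better. Theorem 1 gives a ratio near one only when $R_\kappa^*\ll\pi_0\pi_1/L^2$, and Proposition 1 shows that a condition of this order is necessary.

We give an efficient construction of the weights only in the Gaussian setting, where the matching lower bound needs weak features and large $\vartheta$. The calibration results concern the Brier score with a clipped linear link, and we make no claim about log-loss or the logistic link. For more than two classes we treat only Model B, and we do not know whether the factor of two can be removed by randomisation.

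## Conclusion

Under pairwise dependence bounds and bounded likelihood ratios, the naive Bayes architecture attains the two-class minimax error and Brier score up to a factor that tends to one with the risk, uniformly in the dimension. The statement fails once the information concerns triples. For weak Gaussian features at low risk, one semidefinite program gives both asymptotically minimax exponents and the effective number of independent features, which for a dependence graph is its Lovász number.
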